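# Sharp Convergence Limits for Minimum Energy Filters with Higher-Order Kinematics on the Rigid-Motion Lie Group SE(3)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berger et al. extended the second-order minimum energy filter on SE(3) to kinematic models of arbitrary order $m$. On a vector space, such filters converge exponentially for every $m$. We show that on SE(3) this fails from $m=3$ on.

Consider a generic exact solution of the order-$m$ model; its angular velocity is unbounded. Assume noise-free, uniformly regular observations whose information matrix converges. We prove that the filter without decay term reduces a typical small initial error at the rate $\exp(-(c+o(1))\,t^{1/(m-1)})$, and we determine $c$. For the linearized error, the exponent cannot be improved by any time-varying observer gain whose noise sensitivity stays within a constant factor of the optimum.

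We also find the exact stability threshold of the filter's decay rate for a constant state, time-independent observations and equal weight blocks. In this setting, four is the highest order that can be stable at the published decay rate $\alpha=2$.

**Keywords** Minimum Energy Filter · Lie Group · Kinematic Model · Convergence Rate · Lower Bound

## 1 Introduction

### 1.1 Overview and Motivation

A recursive camera motion estimator needs a model of how the motion evolves. Berger, Lenzen, Becker, Neufeld and Schnörr [3] derived a minimum energy filter on SE(3) for a whole family of models. The model of order $m$ assumes that the twist is a polynomial of degree at most $m-2$. They tested the orders one to four and observed that the gains level off.

This raises the question of how far the order can be increased. On a vector space, the estimation error obeys a linear equation that does not depend on the true motion, and it decays exponentially. On SE(3), the error equation contains the adjoint action of the true twist, which is unbounded for generic tracks once $m\ge3$.

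A fast rotation averages out velocity errors transversal to its screw axis, so these errors barely show in the pose. We determine exactly how much this slows the filter, and we show that a different gain cannot remove the effect at bounded cost.

### 1.2 Related Work

Minimum energy filtering goes back to Mortensen [11]. Saccon et al. [14] formulated its second-order approximation on Lie groups, and Breiten et al. [5] recently studied approximations of higher order. Kinematic models of third order on SE(3) also serve as priors in lidar odometry [15].

Krener [9] proved convergence of the minimum energy estimator on $\mathbb R^n$ under uniform observability and global Lipschitz conditions. Exponential stability of the Kalman–Bucy filter [4] and of the invariant extended Kalman filter [2] rests on uniform bounds for the linearized system. These results do not cover the generic tracks of the models in [3] with $m\ge3$.

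Kalman filters whose modes are not all excited by model noise are treated in [12, 13]. Slow convergence is familiar in that situation. Here, every state component carries model noise and the pose is fully observed. To our knowledge, neither the rate below nor a lower bound for general gains was known.

We use several classical tools: analytic spectral frames [7], separation of time scales [8], indefinite quadratic forms for dichotomies [6], and the root locus of the Hamiltonian matrix with its Butterworth pattern [10].

### 1.3 Contribution and Organization

Under the observation assumption (O) of Section 2, we prove:

- the exact local convergence rate of the nonlinear filter without decay, including the constant, on tracks with polynomially growing spin and convergent information matrix (Theorem 1, Section 3);
- a lower bound with the same exponent on such tracks, for the linearized error of every observer gain with near-optimal noise sensitivity, where the information matrix need not converge (Theorem 2, Section 4);
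- the exact threshold of the decay rate as a function of $m$, for a constant state, time-independent observations and equal weight blocks (Theorem 3, Section 5).

The lemmas are proved in the Appendix.

### 1.4 Notation

| Symbol | Meaning |
|---|---|
| $\operatorname{mat}:\mathbb R^6\to\mathfrak{se}(3)$ | isometric identification used in [3] |
| $\operatorname{ad}_v$ | $6\times6$ matrix of the bracket with $\operatorname{mat}v$ |
| $r=m-1$ | number of velocity blocks |
| $x=(x_0,\dots,x_r)$ | vector in $(\mathbb R^6)^m$, with $x_{r+1}:=0$ |
| $Cx=x_0$ | pose block |
| $\lvert x\rvert_Q^2$ | $x^\top Qx$ |
| $\lesssim$ | inequality up to a constant factor |
| $\operatorname{poly}(t)$ | some bound of the form $c(1+t)^c$ |
| $o(1)$ | scalar or matrix tending to zero as $t\to\infty$ |

## 2 Filtering Problem

### 2.1 State Model and Observations

The state is $G=(E,v_1,\dots,v_r)\in \mathrm{SE}(3)\times\mathbb R^{6r}$. A *track* is a solution of
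$$\dot E=E\operatorname{mat}(v_1),\qquad \dot v_j=v_{j+1}\quad(1\le j\le r).$$
We call it *spinning of degree $k$* if
$$v_1(t)=bt^k+O(t^{k-1}),\qquad 1\le k\le m-2,$$
and $b$ has a nonzero rotational part. For $m\ge3$, an open dense set of initial states gives spinning tracks of degree $m-2$.

Along a track, the filter receives exact observations $y_i(t)=h_i(E(t),t)$, $i=1,\dots,n$. Fix positive definite weights $Q$ and $S=\operatorname{diag}(S_0,\dots,S_r)$, and put $W=S^{-1}$. Let $J(t)$ be the Jacobian at $\xi=0$ of
$$\xi\mapsto\Big(Q^{1/2}\big(h_i(E(t)\operatorname{Exp}\operatorname{mat}\xi,\,t)-y_i(t)\big)\Big)_{i=1}^n. \tag{1}$$
We call $H=J^\top J$ the *information matrix*.

**Assumption (O).** On a fixed ball around $\xi=0$, the $\xi$-derivatives of (1) up to order three are continuous in $(t,\xi)$ and uniformly bounded. Moreover, $H(t)$ is uniformly positive definite.

*Example 1.* The linear observations $h_i=EX_i$ of [3, Sect. 4.1] satisfy (O) on every track if the $X_i$ span $\mathbb R^4$. If $Q$ is a multiple of the identity, then $H$ is constant.

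*Example 2.* The projective observations $h_i=\pi((E^{-1}X_i(t))_{1:3})$ of [3] satisfy (O) if the points $E(t)^{-1}X_i(t)$ move continuously in a compact set of configurations in front of the camera on which $J$ has rank six.

For instance, take $Q=I$ and four fixed points at equal depth that form a square centered on the optical axis. Let the camera roll about this axis with speed $t^k$. Then $H$ is positive definite. As a function of the roll angle, it is a trigonometric polynomial of degree at most two with period $\pi/2$, so it is constant.

### 2.2 The Filter and Its Linearization

Let $\mathcal R_t(\hat E)=\frac12\sum_i|y_i(t)-h_i(\hat E,t)|_Q^2$. With left-trivialized gradient and Hessian, the filter of [3, Theorem 2] reads
$$
\begin{aligned}
&\dot{\hat E}=\hat E\operatorname{mat}(\hat v_1-d_0),\qquad \dot{\hat v}_j=\hat v_{j+1}-d_j,\qquad d=PC^\top\nabla\mathcal R_t(\hat E),\\
&\dot P=-\alpha P+W+\hat AP+P\hat A^\top-PC^\top\operatorname{Hess}\mathcal R_t(\hat E)\,CP,\qquad P(0)=P_0\succ0 .
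\end{aligned}\tag{2}
$$
Here $\alpha\ge0$ is the decay rate and $\hat A=A[\hat v_1]+\Gamma(d)$, where
$$A[v]x=(-\operatorname{ad}_vx_0+x_1,\;x_2,\;\dots,\;x_r,\;0).$$
The linear map $\Gamma$ contains the connection coefficients. Its form will not matter.

We define the error $e$ by $\hat E=E\operatorname{Exp}\operatorname{mat}(e_0)$ and $e_j=\hat v_j-v_j$. Write $L=\operatorname{ad}_{v_1(t)}$ and $A=A[v_1(t)]$. For $\alpha=0$ and zero error, $P$ equals the solution $\Pi$ of
$$\dot\Pi=W+A\Pi+\Pi A^\top-\Pi C^\top HC\Pi,\qquad\Pi(0)=P_0 .$$
The linearized error equation is $\dot e=Fe$ with $F=A-\Pi C^\top HC$. We denote its transition matrix by $\Phi(t,t')$.

From linear least squares filtering [16] we use that $\Pi(t)$ exists for all $t$, is positive definite, and satisfies
$$
\begin{aligned}
\lambda^\top\Pi(t)\lambda&=\sup\{\langle\lambda,x(t)\rangle^2:\ \mathcal E_t(x)\le1\},\\
\mathcal E_t(x)&=|x(0)|^2_{P_0^{-1}}+\int_0^t\big(|\dot x-Ax|_S^2+|x_0|_H^2\big).
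\end{aligned}\tag{3}
$$
The transition matrix of $-L$ is $\operatorname{Ad}(E(t)^{-1}E(t'))$, and the translation part of $E$ grows polynomially. So the transition matrix of $A$ is polynomially bounded. Dropping the last term of $\mathcal E_t$ in (3) gives $\|\Pi(t)\|\le\operatorname{poly}(t)$.

## 3 Exact Convergence Rate

For a spinning track of degree $k$, put
$$\mu(t)=t^{-k/r},\qquad \gamma=1-\frac kr,\qquad \tau(t)=\int_0^t\mu=\frac{t^\gamma}{\gamma}.$$
Note that $\mu\to0$ and $1/t=o(\mu)$. In this section $\alpha=0$, as in the experiments on exact tracks in [3, Sect. 6.1.3].

**Theorem 1.** *Let $m\ge3$ and $\alpha=0$. Consider a spinning track of degree $k$ on which (O) holds and $H(t)\to H_\infty$. Put*
$$\sigma=\big\|S_r^{1/2}\operatorname{ad}_bH_\infty^{-1/2}\big\|_2,\qquad \beta=\sigma^{-1/r}\sin\frac{\pi}{2r}.$$
*There are $\varepsilon,c_0>0$ and a unit vector $\lambda^\circ$ with the following properties. If $|e(0)|<\varepsilon$, the filter (2) exists for all $t\ge0$, and*
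$$\limsup_{t\to\infty}\frac{\log|e(t)|}{\tau(t)}\le-\beta .$$
*If in addition $|\langle\lambda^\circ,e(0)\rangle|>c_0|e(0)|^2$, then*
$$\lim_{t\to\infty}\frac{\log|e(t)|}{\tau(t)}=\limsup_{t\to\infty}\frac{\log|e_0(t)|}{\tau(t)}=-\beta .$$

The proof is given at the end of this section.

*Remark 1.* The additional condition excludes a fraction of the ball $|e(0)|<\varepsilon$ that tends to zero with $\varepsilon$. For generic tracks, $k=m-2$, and the other initial errors satisfy
$$|e(t)|=\exp\Big(-\big(r\sin\tfrac{\pi}{2r}+o(1)\big)\,(t/\sigma)^{1/r}\Big).$$
To leading order in the exponent, this is $\exp(-\sqrt{2t/\sigma})$ for $m=3$ and $\exp(-\frac32(t/\sigma)^{1/3})$ for $m=4$. The weights affect only $\sigma$. The statement about $e_0$ shows that the slowdown reaches the pose itself.

We need three lemmas. The first splits the error into $2r+6$ fast and $4r$ slow coordinates,
$$f=(\zeta,p_0,\dots,p_r)\in\mathbb R^4\times(\mathbb R^2)^m,\qquad s=(s_1,\dots,s_r)\in(\mathbb R^4)^r .$$
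Let $N_p,N_s$ be the shifts $(N_pp)_j=p_{j+1}$ and $(N_ss)_j=s_{j+1}$. Let $D(f,s)=(f,\sqrt\mu\,s)$.

**Lemma 1 (Fast and slow coordinates).** *On a spinning track there are invertible matrices $U_\infty$, $\Lambda_\infty$ and $\Lambda(t)\to\Lambda_\infty$, with $\dot\Lambda=O(t^{-2})$ and $U_\infty^{-1}\operatorname{ad}_bU_\infty=\operatorname{diag}(0_2,\Lambda_\infty)$. For large $t$ there are coordinates $(f,s)=T(t)x$ such that $\|T^{-1}\|\le\operatorname{poly}(t)$ and*
$$
\begin{aligned}
(\dot T+TA)T^{-1}&=\operatorname{diag}(A_f,\mu N_s)+D\,o(1)\,D,\qquad A_f=\operatorname{diag}(-t^k\Lambda,N_p),\\
T&=D\,(B+o(1)),\\
CT^{-1}&=(C_\infty+o(1))\,D .
\end{aligned}
$$
*Here $C_\infty(f,s)=U_\infty(p_0,\ \zeta+\Lambda_\infty^{-1}s_1)$. The vector $Bx$ has the components $(p_0,\zeta)=U_\infty^{-1}x_0$ and $(p_r,s_r)=U_\infty^{-1}x_r$. For $0<j<r$, its component $p_j$ consists of the first two entries of $U_\infty^{-1}x_j$, and $s_j=0$.*

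For a costate $\lambda$ we write $(\lambda_f,\lambda_s)=T^{-\top}\lambda$. The second lemma concerns the Hamiltonian system
$$\dot x=Ax+W\lambda,\qquad\dot\lambda=C^\top HCx-A^\top\lambda. \tag{4}$$

**Lemma 2 (Dichotomy at $\beta$).** *Under the assumptions of Theorem 1, for large $t$ there are linear coordinates $z$ for (4) with $|z|\asymp|(f,s,\lambda_f,\lambda_s)|$ and $|\dot z|\lesssim t^k|z|$. For every $\nu\neq\beta$ sufficiently close to $\beta$, there is a constant quadratic form $\Psi$ such that, for large $t$, all solutions satisfy*
$$\frac d{dt}\big(e^{-2\nu\tau}\Psi(z)\big)\ge\mu\,e^{-2\nu\tau}|z|^2. \tag{5}$$
*Moreover:*

1. *If $\nu<\beta$, then also $\frac d{dt}\Psi(z)\ge\mu|z|^2$.*
2. *If $\nu>\beta$, then $\Psi$ is not positive definite on any subspace of dimension $6m$.*

**Lemma 3 (The pose controls the state).** *Let $\dot e=Ae+g$, $c>0$ and $0<\vartheta\le1$. Suppose that for large $t$*
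$$|e_0(t)|+\int_t^{t+1}|g|\le\operatorname{poly}(t)\,e^{-ct^\vartheta}.$$
*Then $|e(t)|\le\operatorname{poly}(t)\,e^{-ct^\vartheta}$.*

We first settle the linear problem.

**Proposition 1.** *Under the assumptions of Theorem 1:*

*(a) For every $\nu<\beta$ and $0\le t'\le t$, we have $\|\Phi(t,t')\|\le\operatorname{poly}(t)\,e^{-\nu(\tau(t)-\tau(t'))}$.*

*(b) The equation $\dot\lambda=-F^\top\lambda$ has a nonzero solution that is $O(e^{\nu\tau})$ for every $\nu>\beta$.*

*Proof.* The pairs $(\Pi\lambda,\lambda)$ with $\dot\lambda=-F^\top\lambda$ form a $6m$-dimensional space $\mathcal L$ of solutions of (4). We fix a norm on $\mathcal L$. It suffices to treat $\nu$ close to $\beta$. We shall use that $|z|$ changes by at most a constant factor on intervals of length $t^{-k}$ near time $t$.

(a) For a nonzero solution in $\mathcal L$, the quantity $\langle x,\lambda\rangle=\lambda^\top\Pi\lambda$ is positive. Its derivative is $|\lambda|_W^2+|x_0|_H^2\geq0$. Since $\langle x,\lambda\rangle\lesssim|z|^2$, the norm $|z|$ stays away from zero.

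As $\int^\infty\mu=\infty$, part 1 of Lemma 2 shows that $\Psi(z)$ eventually becomes and remains positive. By compactness of the unit sphere of $\mathcal L$, this happens after a common time. Hence, for large $t'$,
$$\Psi(z(t'))\ge\int_{t'-t'^{-k}}^{t'}\mu|z|^2\ge\frac{|\lambda(t')|^2}{\operatorname{poly}(t')}.$$
By (5),
$$\Psi(z(t'))\le e^{-2\nu(\tau(t)-\tau(t'))}\Psi(z(t))\le\operatorname{poly}(t)\,e^{-2\nu(\tau(t)-\tau(t'))}|\lambda(t)|^2 .$$
Since $\lambda(t')=\Phi(t,t')^\top\lambda(t)$ and $\lambda(t)$ is arbitrary, (a) follows for large $t'$. A bounded initial interval changes only the constant.

(b) Let $\nu>\beta$. For large $t$, consider the set of unit vectors of $\mathcal L$ with $\Psi(z(t))\le0$. It is compact, and nonempty by part 2 of Lemma 2. By (5) it shrinks as $t$ grows. So some nonzero solution has $\Psi(z(t))\le0$ for all large $t$.

Integrating (5) gives $\int^\infty\mu e^{-2\nu\tau}|z|^2<\infty$ for this solution. Thus $|\lambda(t)|\le\operatorname{poly}(t)e^{\nu\tau}$. The solutions with such a bound form a nonzero subspace of $\mathcal L$. These subspaces are nested as $\nu\downarrow\beta$, so their intersection is nonzero. ∎

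*Proof (of Theorem 1).* Put $\Delta=P-\Pi$. The pose error satisfies
$$\dot e_0=(I+O(|e_0|))\big(v_1+e_1-d_0-\operatorname{Ad}_{\operatorname{Exp}(-\operatorname{mat}e_0)}v_1\big).$$
By (O), $\nabla\mathcal R_t=He_0+O(|e_0|^2)$ and $\operatorname{Hess}\mathcal R_t=H+O(|e_0|)$. As long as $|e|+\|\Delta\|$ is below a fixed small constant, we therefore have
$$
\begin{aligned}
\dot e&=Fe+R_e,&|R_e|&\le\operatorname{poly}(t)\,|e_0|\,(|e|+\|\Delta\|),\\
\dot\Delta&=F\Delta+\Delta F^\top+R_\Delta,&\|R_\Delta\|&\le\operatorname{poly}(t)\,(|e|+\|\Delta\|^2),
\end{aligned}
$$
with $\Delta(0)=0$.

Let $M_e$ and $M_\Delta$ be the suprema over $[0,t]$ of $e^{0.8\beta\tau}|e|$ and $e^{0.7\beta\tau}\|\Delta\|$. Variation of constants and Proposition 1(a) with $\nu=0.9\beta$ give
$$M_e\lesssim|e(0)|+M_e(M_e+M_\Delta),\qquad M_\Delta\lesssim M_e+M_\Delta^2 .$$
The constants do not depend on $t$, because $\operatorname{poly}(t)e^{-0.1\beta\tau}$ is bounded. For small $|e(0)|$, continuity in $t$ yields global existence and $M_e+M_\Delta\lesssim|e(0)|$. Consequently,
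$$|R_e(t)|\le\operatorname{poly}(t)\,|e(0)|^2e^{-1.5\beta\tau}. \tag{6}$$
Variation of constants with arbitrary $\nu<\beta$ now proves the upper bound.

Take $\lambda$ from Proposition 1(b), normalized so that $\lambda^\circ=\lambda(0)$ is a unit vector. We have $\frac d{dt}\langle\lambda,e\rangle=\langle\lambda,R_e\rangle$. By (6), there is $c_0$ such that
$$|\langle\lambda(t),e(t)\rangle-\langle\lambda^\circ,e(0)\rangle|\le c_0|e(0)|^2\qquad\text{for all }t.$$
Under the additional condition, $|\langle\lambda,e\rangle|$ stays away from zero. Hence $|e(t)|\gtrsim e^{-\nu\tau}$ for every $\nu>\beta$, which gives the limit for $|e|$.

Finally, $|\dot e-Ae|\le\operatorname{poly}(t)|e_0|$. If $|e_0|\lesssim e^{-\nu\tau}$ held for some $\nu>\beta$, Lemma 3 would contradict the limit just proved. ∎

## 4 Comparison with Arbitrary Observer Gains

One might try to avoid the slow rate by changing the gain, as extended, invariant or fading-memory Kalman filters do. We therefore allow any observer whose linearized error satisfies
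$$\dot e=F_Ke-\delta+K\epsilon,\qquad F_K=A-KJC .$$
Here $K(t)$ is an arbitrary continuous gain, which may be tailored to the track. The input $\delta$ is the model noise, and $\epsilon$ is the whitened observation noise.

Let $\Phi_K$ be the transition matrix of $F_K$. The *noise sensitivity* is the solution $\Sigma_K$ of
$$\dot\Sigma_K=F_K\Sigma_K+\Sigma_KF_K^\top+W+KK^\top,\qquad\Sigma_K(0)=P_0 .$$
It is the error covariance under white noise, and it also describes the error ellipsoid for disturbances of unit energy. It is classical that $\Sigma_K\succeq\Pi$, with equality for the minimum energy gain $K=\Pi C^\top J^\top$ [10].

**Theorem 2.** *Let $m\ge3$, let (O) hold on a spinning track of degree $k$, and let $0\le\theta<k/(2r)$. There is a constant $c_1$ such that the following holds for every continuous gain $K$ and every $\kappa_0\ge1$. If*
$$\Sigma_K(t)\preceq\kappa_0t^\theta\,\Pi(t)\qquad\text{for all large }t,$$
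*then*
$$\liminf_{t\to\infty}\frac{\log\|\Phi_K(t,0)\|}{t^{\gamma+\theta}}\ge-c_1\kappa_0,\qquad \limsup_{t\to\infty}\frac{\log\|C\Phi_K(t,0)\|}{t^{\gamma+\theta}}\ge-c_1\kappa_0 .$$

*Remark 2.* For $\theta=0$, no gain within a constant factor of optimal improves the exponent $\gamma$ of Theorem 1. Moreover, $\gamma+\theta<1$ for all admissible $\theta$. So an exponentially convergent gain must exceed the optimal sensitivity by a power of $t$ at arbitrarily large times.

The proof uses a bound on $\Pi$ in the coordinates of Lemma 1.

**Lemma 4.** *Let (O) hold on a spinning track. If $t$ is large and $\mathcal E_t(x)\le1$, then $\max_{[t-1,t]}|s|\lesssim1$ and $\int_{t-1}^t|f|^2\lesssim1$.*

*Proof (of Theorem 2).* Write $\kappa(t)=\kappa_0t^\theta$. Let $\dot\lambda=-F_K^\top\lambda$, and put $u=K^\top\lambda$ and $V=\lambda^\top\Sigma_K\lambda$. Then
$$\dot\lambda=-A^\top\lambda+C^\top J^\top u,\qquad\dot V=|\lambda|_W^2+|u|^2 .$$
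In Steps 1 and 2, the implied constants do not depend on $K$ or $\kappa_0$.

*Step 1: two inequalities.* By Lemma 1, $\lambda=(B+o(1))^\top(\lambda_f,\sqrt\mu\,\lambda_s)$. The nonzero rows of $B$ are independent and include all $f$-rows. Hence $|\lambda_f|\lesssim|\lambda|+\sqrt\mu\,|\lambda_s|$. Transforming the equation for $\lambda$ with Lemma 1 gives
$$|\dot\lambda_s|\lesssim\mu|\lambda_s|+\sqrt\mu\,(|\lambda_f|+|u|)\lesssim\mu|\lambda_s|+\sqrt{\mu\dot V}. \tag{7}$$

Next let $\mathcal E_t(x)\le1$, and put $V_\Delta=V(t)-V(t-1)$. We have
$$\tfrac d{dt}\langle\lambda,x\rangle=\langle\lambda,\dot x-Ax\rangle+\langle u,Jx_0\rangle .$$
So $\langle\lambda,x\rangle$ varies by at most $\sqrt{V_\Delta}$ on $[t-1,t]$. It also equals $\langle\lambda_f,f\rangle+\langle\lambda_s,s\rangle$. By Lemma 4, its mean over this interval is therefore $O(\max|\lambda_s|+\sqrt{V_\Delta})$. With (3), we obtain a constant $c_2$ such that
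$$\lambda(t)^\top\Pi(t)\lambda(t)\le c_2\Big(\max_{[t-1,t]}|\lambda_s|^2+V(t)-V(t-1)\Big). \tag{8}$$
By (3) and Lemma 4, we may also assume that $\lambda^\top\Pi\lambda\le c_2|\lambda_s|^2$ whenever $\lambda_f=0$.

*Step 2: a cone that is invariant backward in time.* Call a time $t$ *good* if $V(t)\le26c_2\kappa(t)|\lambda_s(t)|^2$. For a small constant $\eta>0$, let
$$\ell=\frac{\eta}{\kappa(t)\mu(t)} .$$
We claim that if $t$ is good and large, then $t-\ell$ is good and $|\lambda_s(t-\ell)|\ge\frac12|\lambda_s(t)|$.

Normalize $|\lambda_s(t)|=1$. As $\ell\le t/2$, the functions $\mu$ and $\kappa$ vary by at most a factor two on $[t-\ell,t]$. Let $\varrho$ be the maximum of $|\lambda_s-\lambda_s(t)|$ on this interval. By (7) and Cauchy–Schwarz,
$$\varrho\lesssim\mu(t)\ell\,(1+\varrho)+\sqrt{\mu(t)\ell\,V(t)}\le\eta(1+\varrho)+\sqrt{26c_2\eta}.$$
We fix $\eta$, independently of $K$ and $\kappa_0$, so that this forces $\varrho\le\frac12$.

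Since $2\theta<k/r$, we have $\ell/\kappa\to\infty$. Thus, for large $t$, the interval $[t-\ell,t]$ contains a unit interval $[t'-1,t']$ on which $V$ increases by at most one. Monotonicity of $V$, the hypothesis and (8) give
$$V(t-\ell)\le V(t')\le c_2\kappa(t)\big(\tfrac94+1\big)\le26c_2\,\kappa(t-\ell)\,|\lambda_s(t-\ell)|^2 .$$
This proves the claim for all $t\ge t_2$, where $t_2$ may depend on $K$ and $\kappa_0$.

*Step 3: iteration.* Given $\bar t>t_2$, choose $\lambda_f(\bar t)=0$ and $|\lambda_s(\bar t)|=1$. Then $\bar t$ is good and $|\lambda(\bar t)|\lesssim1$. Apply Step 2 until a time in $[t_2/2,t_2)$ is reached.

The function $\kappa\mu$ decreases, so its integral over each step is at least $\eta$. The number $N$ of steps therefore satisfies
$$N\le\frac{\kappa_0\,\bar t^{\,\gamma+\theta}}{\eta(\gamma+\theta)} .$$
At the last time reached, $|\lambda_s|\ge2^{-N}$. Hence $|\lambda(0)|\ge c\,2^{-N}$, with $c>0$ independent of $\bar t$. Since $\lambda(0)=\Phi_K(\bar t,0)^\top\lambda(\bar t)$, the first assertion holds with $c_1=\log2/(\eta(\gamma+\theta))$.

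*Step 4: the pose.* Since $\operatorname{tr}A=0$,
$$\frac d{dt}\log\det\Sigma_K\ge-2\operatorname{tr}(KJC)+\frac{\|K\|^2}{\|\Sigma_K\|}\ge\frac{\|K\|^2}{2\|\Sigma_K\|}-O(\|\Sigma_K\|).$$
As $\|\Sigma_K\|\le\operatorname{poly}(t)$, this yields $\int_0^t\|K\|^2\le\operatorname{poly}(t)$. If the second assertion failed, Lemma 3 would apply to every column of $\Phi_K(t,0)$, with $g=-KJe_0$, $\vartheta=\gamma+\theta$ and some $c>c_1\kappa_0$. This contradicts the first assertion. ∎

## 5 Influence of the Decay Rate $\alpha$

A positive decay rate limits the order even when the state does not move. Consider a constant track, with all $v_j=0$, and time-independent observations satisfying (O). Then (2) is autonomous.

Put $a=\alpha/2$. At zero error, the equation for $P$ is the standard Riccati equation for $A-aI$. The system is observable and $W\succ0$, so this equation has a unique positive definite equilibrium $\Pi_\infty$. With $F=A-\Pi_\infty C^\top HC$, the eigenvalues of $F-aI$ are the stable eigenvalues of the associated Hamiltonian matrix [10].

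Define
$$\alpha_m=\infty\quad(m\le4),\qquad\alpha_m=\frac{\sin(2\pi/m)}{\sqrt{\cos(2\pi/m)}}\quad(m\ge5).$$

**Theorem 3.** *Consider a constant track with time-independent observations satisfying (O). Let $\alpha>0$ and $S_0=\dots=S_r$.*

1. *If $\alpha>\alpha_m$, the equilibrium $(G,\Pi_\infty)$ of (2) is exponentially unstable for every $S_0$ and every $H$.*
2. *If $\alpha<\alpha_m$, it is locally exponentially stable whenever all eigenvalues of $S_0^{-1}H$ are sufficiently large.*

*Remark 3.* We have $\alpha_5\approx1.71$, $\alpha_6\approx1.22$, $\alpha_7\approx0.99$ and $\alpha_m\sim2\pi/m$. The comparison of orders in [3, Sect. 6.1.1] uses $\alpha=2$ and specifies a single weight block. If that block is used on every level, then no order above four is stable, whatever the block and the observation weight.

*Remark 4.* Theorem 3 concerns the term $-\alpha P$ as it appears in [3]. Classical exponential forgetting [1] leads to $+\alpha P$ instead. On spinning tracks, the resulting gain is subject to Theorem 2.

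*Proof (of Theorem 3).* The Jacobian of (2) at the equilibrium is block triangular. Its diagonal blocks are $F$ and $\Delta\mapsto(F-aI)\Delta+\Delta(F-aI)^\top$. The second block is stable, so only $F$ matters.

Diagonalizing $S_0$ and $H$ simultaneously gives six scalar chains with $W=I$ and $H=\chi$, where $\chi$ runs over the eigenvalues of $S_0^{-1}H$. For one chain, the eigenvalue equations of the Hamiltonian matrix are
$$(\rho+a)x_j=x_{j+1}+\lambda_j,\qquad(\rho-a)\lambda_0=\chi x_0,\qquad(\rho-a)\lambda_j=-\lambda_{j-1}\quad(j\ge1).$$
By elimination, $\rho$ is an eigenvalue exactly if $z=a^2-\rho^2$ solves
$$z^m+\chi\,(z^{m-1}+\dots+1)=0. \tag{9}$$
The eigenvalues of $F$ are thus $a-\sqrt{a^2-z}$, with the principal square root. Using $2(\operatorname{Re}\sqrt w)^2=|w|+\operatorname{Re}w$, we see that the real part of such an eigenvalue has the sign of
$$\alpha^2\operatorname{Re}z-(\operatorname{Im}z)^2. \tag{10}$$

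*Part 2.* As $\chi\to\infty$, one root of (9) is real and tends to $-\infty$. The others tend to the $m$-th roots of unity different from $1$. The function $\Xi(\phi)=\sin^2\phi/\cos\phi$ increases on $(0,\pi/2)$. So for $\alpha<\alpha_m$ and large $\chi$, expression (10) is negative at every root.

*Part 1.* Let $m\ge5$ and $\phi_0=2\pi/m$. Multiplying (9) by $z-1$ gives
$$z^{-m}=1+(z-1)/\chi. \tag{11}$$
On the boundary of the sector $0<\arg z<\phi_0$, a root would be real by (11). But (9) has no nonnegative root. For small $\chi$, a root asymptotic to $\chi^{1/m}e^{i\pi/m}$ lies in the sector. By continuity, the sector contains a root $z=|z|e^{i\phi}$ for every $\chi>0$.

We claim that $\log|z|\le\phi_0-\phi$. This is clear if $|z|\le1$. Otherwise $|z^{-m}|<1<|z|$. By (11) and convexity of the unit disc, $z^{-m}$ then lies on the segment from $1$ to $z$. Both endpoints satisfy $\operatorname{Re}+\operatorname{Im}\ge1$. With $\psi=m(\phi_0-\phi)$, we obtain
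$$|z|^m\le\cos\psi+\sin\psi\le e^\psi,$$
which proves the claim.

Since $(\log\Xi)'=2\cot+\tan>1$, it follows that
$$\frac{(\operatorname{Im}z)^2}{\operatorname{Re}z}=|z|\,\Xi(\phi)\le\Xi(\phi_0)=\alpha_m^2 .$$
Hence (10) is positive for $\alpha>\alpha_m$. ∎

## 6 Limitations

Theorems 1 and 2 are asymptotic statements about tracks with unbounded angular velocity. These are the generic solutions of the higher-order models, but a physical camera can follow them only for a finite time. The results do not exclude a benefit of higher orders on short sequences, as observed in [3].

Theorem 1 is local in the initial error. Theorem 2 concerns linearized observers of gain form and does not cover batch or sliding-window estimators. Theorem 3 requires equal weight blocks.

## 7 Conclusion & Future Work

On its generic tracks, and under the observation assumptions of Theorem 1, the order-$m$ minimum energy filter without decay converges locally with the exponent $t^{1/(m-1)}$ when $m\ge3$. A gain with a better exponent must lose an unbounded factor in noise sensitivity. For equal weight blocks, the decay term of [3] imposes a separate limit on the order, roughly $2\pi/\alpha$ for small $\alpha$.

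It remains open whether the trade-off in Theorem 2 is sharp for $\theta>0$, and what constant replaces $\beta$ when the information matrix oscillates.

## Appendix: Proofs

*Proof (of Lemma 1).* The adjoint matrix of a twist with angular velocity $\omega\ne0$ is block triangular with two diagonal blocks $\omega^\times$. Its eigenvalues are $0$ and $\pm i|\omega|$, each double. Its kernel contains the twist itself and the translation along $\omega$, so the eigenvalue zero is semisimple.

The matrix $t^{-k}L(t)$ is a polynomial in $1/t$ with constant term $\operatorname{ad}_b$. Thus the spectral projection $\mathcal P(t)$ onto its kernel is analytic in $1/t$ near $t=\infty$. Choose $U_\infty$ adapted to the kernel and range of $\operatorname{ad}_b$, and put
$$U=\big(\mathcal P\mathcal P_\infty+(I-\mathcal P)(I-\mathcal P_\infty)\big)U_\infty .$$
Then $U^{-1}LU=\operatorname{diag}(0_2,t^k\Lambda(t))$. The matrices $U^{\pm1}$ and $\Lambda^{\pm1}$ are analytic in $1/t$, so their derivatives of order $l\ge1$ are $O(t^{-l-1})$.

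Define $a_j=(p_j,q_j)\in\mathbb R^2\times\mathbb R^4$ by
$$a_0=U^{-1}x_0,\qquad a_j=\sum_{i=1}^j\binom{j-1}{i-1}(U^{-1})^{(j-i)}x_i\quad(1\le j\le r), \tag{12}$$
and set
$$s_j=\mu^{r-j+1/2}q_j,\qquad\zeta=q_0-t^{-k}\Lambda^{-1}q_1=q_0-\sqrt\mu\,\Lambda^{-1}s_1 .$$
This defines $T$, and $T^{-1}$ is polynomially bounded. The identity $x_0=U(p_0,\zeta+\sqrt\mu\,\Lambda^{-1}s_1)$ gives the formula for $CT^{-1}$. The formula for $T$ follows from $a_j=U_\infty^{-1}x_j+o(1)x$ and $s_j/\sqrt\mu=\mu^{r-j}q_j$.

Now let $\dot x=Ax$. By the Leibniz rule, $a_j$ is the $(j-1)$-th derivative of $a_1=U^{-1}x_1$, and $(Ua_1)^{(r)}=0$. Therefore
$$
\begin{aligned}
\dot p_0&=p_1+O(t^{-2})a_0,&\dot q_0&=-t^k\Lambda\zeta+O(t^{-2})a_0,\\
\dot a_j&=a_{j+1}\quad(1\le j<r),&\dot a_r&=\textstyle\sum_{i=1}^rO(t^{i-r-2})\,a_i .
\end{aligned}
$$
We have $a_0=O(1)f+O(\sqrt\mu)s$ and
$$t^{i-r-2}q_i=t^{-1}(t\mu)^{i-r-1}\sqrt\mu\,s_i=o(\sqrt\mu)\,s_i .$$
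So every $O$-term in this system has the form $o(1)f+o(\sqrt\mu)s$. Using $\dot\mu/\mu=O(1/t)=o(\mu)$, we obtain
$$\dot s=\mu N_ss+o(\sqrt\mu)f+o(\mu)s .$$
It follows that $\frac d{dt}(\sqrt\mu\,\Lambda^{-1}s_1)$ also has the form $o(1)f+o(\sqrt\mu)s$. Hence $\dot f=A_ff+o(1)f+o(\sqrt\mu)s$, as required. ∎

*Proof (of Lemma 2).* Put $z_f=(f,\lambda_f)$, $z_s=(s,\lambda_s)$, $\bar W=BWB^\top$ and $\bar H=C_\infty^\top H_\infty C_\infty$. By Lemma 1, system (4) becomes
$$
\begin{aligned}
\dot z_f&=(\mathcal A+o(1))z_f+\sqrt\mu\,(\mathcal B+o(1))z_s,\\
\dot z_s&=\sqrt\mu\,(\mathcal C+o(1))z_f+\mu\,(\mathcal D+o(1))z_s,
\end{aligned}
$$
where
$$\mathcal A=\begin{pmatrix}A_f&\bar W_{ff}\\\bar H_{ff}&-A_f^\top\end{pmatrix},\qquad\mathcal B=\begin{pmatrix}0&\bar W_{fs}\\\bar H_{fs}&0\end{pmatrix},$$
$$\mathcal C=\begin{pmatrix}0&\bar W_{sf}\\\bar H_{sf}&0\end{pmatrix},\qquad\mathcal D=\begin{pmatrix}N_s&\bar W_{ss}\\\bar H_{ss}&-N_s^\top\end{pmatrix}.$$

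*1. Elimination of the fast variables.* Given $z_s$, define a fast vector $Y_\infty z_s$ with two possibly nonzero components:

- $p_0$ minimizes $|U_\infty(p_0,\Lambda_\infty^{-1}s_1)|^2_{H_\infty}$. Write the minimum as $s_1^\top H_es_1$.
- $\lambda_{p_r}$ minimizes $|U_\infty^{-\top}(\lambda_{p_r},\lambda_{s_r})|^2_{S_r^{-1}}$. Write the minimum as $\lambda_{s_r}^\top W_e\lambda_{s_r}$.

The Schur complements $H_e$ and $W_e$ are positive definite. For this vector, $N_pp=0$ and $N_p^\top\lambda_p=0$. Together with the two optimality conditions and the block diagonal form of $W$, this shows that $(\mathcal AY_\infty+\mathcal B)z_s$ vanishes outside the row of $\lambda_\zeta$. In that row it equals $Rs_1$ for a constant matrix $R$.

Define $Y(t)$ by adding the component $\lambda_\zeta=-t^{-k}\Lambda^{-\top}Rs_1$. This cancels the remaining row and changes the others by $O(t^{-k})$. Thus $\mathcal AY+\mathcal B=o(1)$, $Y\to Y_\infty$ and $\dot Y=o(1)$. With $w=z_f-\sqrt\mu\,Yz_s$ and $M=\mathcal D+\mathcal CY_\infty$, we get
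$$\dot w=(\mathcal A+o(1))w+o(\sqrt\mu)z_s,\qquad\dot z_s=O(\sqrt\mu)w+\mu(M+o(1))z_s. \tag{13}$$
The coordinates $z=(w,z_s)$ satisfy the two stated bounds.

*2. Spectrum of $M$.* The system $z_s'=Mz_s$ reads
$$s_j'=s_{j+1}\ \ (j<r),\qquad s_r'=W_e\lambda_{s_r},\qquad\lambda_{s_1}'=H_es_1,\qquad\lambda_{s_j}'=-\lambda_{s_{j-1}}\ \ (j>1).$$
Its eigenvalues solve $(\rho/i)^{2r}=-\chi$, where $\chi>0$ runs over the four eigenvalues of $W_eH_e$. So $4r$ of them lie in each open half-plane. For given $\chi$, the smallest value of $|\operatorname{Re}\rho|$ is $\chi^{1/(2r)}\sin\frac\pi{2r}$.

For $\xi=U_\infty(p,\Lambda_\infty^{-1}q)$ we have $\operatorname{ad}_b\xi=U_\infty(0,q)$. The inverse of a Schur complement is a block of the inverse matrix, so $q^\top W_e^{-1}q=|\operatorname{ad}_b\xi|^2_{S_r}$. Therefore
$$\min\chi=\min_{q\ne0}\frac{q^\top H_eq}{q^\top W_e^{-1}q}=\min_{\operatorname{ad}_b\xi\ne0}\frac{|\xi|^2_{H_\infty}}{|\operatorname{ad}_b\xi|^2_{S_r}}=\sigma^{-2}.$$
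The smallest value of $|\operatorname{Re}\rho|$ over the spectrum of $M$ is thus $\beta$.

*3. A form for the fast part.* Consider the unperturbed system $\dot w=\mathcal Aw$, and name the components of $w$ like those of $z_f$. The unbounded terms cancel in
$$\tfrac d{dt}\langle f,\lambda_f\rangle=\lambda_f^\top\bar W_{ff}\lambda_f+f^\top\bar H_{ff}f\gtrsim|\lambda_f|^2+|\zeta|^2+|p_0|^2 .$$
The shift $N_p$ is observable from $p_0$. Choose a stable matrix $N'$ such that $(N_p-N')p$ depends only on $p_0$. Let $Z$ solve $N'^\top Z+ZN'=I$. Then
$$\tfrac d{dt}\,p^\top Zp\ge|p|^2-O\big(|p|\,(|p_0|+|\lambda_f|)\big).$$
A suitable positive combination $\Psi_f$ of $\langle f,\lambda_f\rangle$ and $p^\top Zp$ therefore satisfies $\dot\Psi_f\ge2|w|^2$. It vanishes on $\{f=0\}$, so its positive index is at most $\dim f=2r+6$.

*4. A form for the slow part.* Let $\mathcal I=[0,\nu]$ if $\nu<\beta$, and $\mathcal I=\{\nu\}$ if $\nu>\beta$. For $\nu$ close to $\beta$, no eigenvalue of $M$ has real part in $\mathcal I$.

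Split $z_s=z_++z_-$ according to the spectrum to the right and to the left of $\mathcal I$. With suitably scaled Lyapunov norms on the two subspaces, the form $\Psi_s=|z_+|_+^2-|z_-|_-^2$ satisfies
$$\Psi_s'-2\nu'\Psi_s\ge3|z_s|^2\qquad(\nu'\in\mathcal I)$$
along $z_s'=Mz_s$. If $\nu>\beta$, its positive index is at most $4r-1$.

*5. Combination.* Let $\Psi=N\Psi_f+\Psi_s$ with a constant $N>0$. Along (13), for $\nu'\in\mathcal I$,
$$\dot\Psi-2\nu'\mu\Psi\ge(2N-o(1))|w|^2-(c+o(1))\sqrt\mu\,|w||z_s|+(3-o(1))\mu|z_s|^2,$$
where $c$ does not depend on $N$. For large $N$ and then large $t$, the right-hand side is at least $\mu|z|^2$. This proves (5) and part 1. For $\nu>\beta$, the positive index of $\Psi$ is at most $(2r+6)+(4r-1)=6m-1$, which proves part 2. ∎

*Proof (of Lemma 3).* Bounds of the form $\operatorname{poly}(t)e^{-ct^\vartheta}$ are preserved by integration from $t$ to $\infty$. Integrating $\dot e_j=e_{j+1}+g_j$ from infinity, for $j=r,\dots,1$, gives a particular solution with such a bound. The actual vector $(e_1,\dots,e_r)$ differs from it by $(\varpi,\dot\varpi,\dots,\varpi^{(r-1)})$ for a polynomial $\varpi$. Since
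$$\int_t^{t+1}e_1=e_0(t+1)-e_0(t)+\int_t^{t+1}(Le_0-g_0)\longrightarrow0,$$
this polynomial vanishes. ∎

*Proof (of Lemma 4).* Put $\delta=\dot x-Ax$. By (O), the $L^2$ norms of $\delta$ and $x_0$ on $[0,t]$ are bounded. Let $\ell=1/\mu(t)$, so that $\ell^r=t^k$ and $1\le\ell\le t/2$.

Let $\varpi$ be the polynomial of degree less than $r$ with $\varpi^{(j-1)}(t)=x_j(t)$ for $1\le j\le r$. The difference $x_1-\varpi$ is the sum of the $j$-fold integrals of $\delta_j$, taken from $t$. Hence $|x_1-\varpi|\lesssim\ell^{r-1/2}$ on $[t-\ell,t]$.

Fix a test function $\varphi\in C_c^1(-1,0)$. Inserting $x_1=\dot x_0+Lx_0-\delta_0$ and integrating by parts gives
$$\Big|\int_{-1}^0\varphi(u)\,x_1(t+\ell u)\,du\Big|\lesssim t^k\ell^{-1/2}=\ell^{r-1/2}.$$
The same bound then holds with $\varpi$ in place of $x_1$. Choosing $r$ test functions dual to $1,u,\dots,u^{r-1}$, we obtain $|x_j(t)|\lesssim\ell^{r-j+1/2}$ for $1\le j\le r$.

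By (12) and $\ell\le t$, this bound also holds for $a_j(t)$. Therefore $|s(t)|\lesssim1$. The argument applies at every time in $[t-1,t]$.

For the rest of the proof, $\|\cdot\|$ is the $L^2$ norm on $[t-1,t]$. From $x_0=U(p_0,\zeta+\sqrt\mu\,\Lambda^{-1}s_1)$ we get $\|p_0\|+\|\zeta\|\lesssim1$. Observability of the shift and Lemma 1 give
$$\|p\|\lesssim\|p_0\|+\|\dot p-N_pp\|\lesssim1+o(1)\|p\| .$$
So $\|f\|\lesssim1$. ∎

## References

1. Anderson, B.D.O.: Exponential data weighting in the Kalman–Bucy filter. Information Sciences 5, 217–230 (1973)
2. Barrau, A., Bonnabel, S.: The invariant extended Kalman filter as a stable observer. IEEE Trans. Automat. Control 62 (2017)
3. Berger, J., Lenzen, F., Becker, F., Neufeld, A., Schnörr, C.: Second-order recursive filtering on the rigid-motion Lie group SE(3) based on nonlinear observations. arXiv:1507.06810 (2015)
4. Bishop, A.N., Del Moral, P.: On the stability of Kalman–Bucy diffusion processes. arXiv:1610.04686 (2016)
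5. Breiten, T., Ramme, J., Schröder, J.: Approximations of the Mortensen observer using higher order extended Kalman filters. arXiv:2604.25643 (2026)
6. Coppel, W.A.: Dichotomies in Stability Theory. Springer (1978)
7. Kato, T.: Perturbation Theory for Linear Operators. Springer (1966)
8. Kokotović, P., Khalil, H.K., O'Reilly, J.: Singular Perturbation Methods in Control: Analysis and Design. Academic Press (1986)
9. Krener, A.J.: The convergence of the minimum energy estimator. In: New Trends in Nonlinear Dynamics and Control and their Applications. Springer (2003)
10. Kwakernaak, H., Sivan, R.: Linear Optimal Control Systems. Wiley (1972)
11. Mortensen, R.E.: Maximum-likelihood recursive nonlinear filtering. J. Optim. Theory Appl. 2 (1968)
12. Rawlings, J.B., Quah, T., Müller, M.A.: On asymptotic stability of the time-varying Kalman filter for unstabilizable linear systems: an optimization perspective. arXiv:2609.18925 (2026)
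13. Reddy, A.S., Apte, A., Vadlamani, S.: Asymptotic properties of linear filter for noise free dynamical system. arXiv:1901.00307 (2019)
14. Saccon, A., Trumpf, J., Mahony, R., Aguiar, A.P.: Second-order-optimal filters on Lie groups. In: Proc. 52nd IEEE Conference on Decision and Control (2013)
15. Tang, T.Y., Yoon, D.J., Barfoot, T.D.: A white-noise-on-jerk motion prior for continuous-time trajectory estimation on SE(3). arXiv:1809.06518 (2018)
16. Willems, J.C.: Deterministic least squares filtering. J. Econometrics 118 (2004)
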